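\documentclass{article}

\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}

\title{An elementary proof of ascent for fixed-point learning\\ of determinantal point processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The kernel of a determinantal point process (DPP) can be fitted to data by the Picard iteration of Mariet and Sra, whose main theorem says that every step increases the likelihood. Their proof combines operator inequalities for the matrix geometric mean with the concave-convex procedure. We give a direct proof with the following features: (a) it takes about a dozen lines and rests only on $\log x\le x-1$ and Cauchy--Schwarz; (b) it involves no differentiation and no auxiliary optimization problem; and (c) it bounds the gain in log-likelihood by an explicit nonnegative trace. A small variation proves ascent for all step-sizes up to the feasibility bound of Mariet and Sra.
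\end{abstract}

\section{Introduction}
Determinantal point processes (DPPs) go back to the work of \citet{macchi} on fermions, and are now a standard model for diverse subsets in machine learning \citep{kt}. Fitting a DPP by maximum likelihood is a nonconcave problem. \citet{gillen} attacked it with an EM method. \citet{ms} then found a one-line update, the \emph{Picard iteration}, and proved that it increases the likelihood monotonically.

Their proof takes considerably more machinery than their algorithm. It passes to the inverse kernel $S$ and shows, through operator inequalities for the matrix geometric mean, that $\log\det(U^*S^{-1}U)$ is convex in $S$. It then splits the objective into a concave and a convex part, and identifies the update with a step of the concave-convex procedure \citep{cccp}. The later treatments that we know of retain this scheme; see \citet[App.~A]{mgs} and \citet[App.~C.4]{fb}.

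The work closest to ours is that of \citet{kh}. They bound the log-likelihood from below by a different function, and maximize it to obtain a different algorithm. Inequality~\eqref{eq:minor} below is their lower bound in rescaled coordinates, and we derive it from scratch. Our contribution is the observation that this bound need not be maximized: \emph{evaluated at the Picard update, it factors into a visibly nonnegative expression}. This proves the theorem of Mariet and Sra in full, strictness included.

\subsection{Background and problem setup}
Kernels may be real symmetric or complex Hermitian, and ${}^*$ denotes the conjugate transpose. A DPP with $N\times N$ kernel $L\succeq0$ gives each $Y\subseteq\{1,\ldots,N\}$ the probability $\det(L_Y)/\det(I+L)$, where $L_Y$ is the principal submatrix indexed by $Y$. An empty matrix has determinant $1$ and contributes $0$ to matrix sums. For $L\succ0$, the \emph{marginal kernel} $K:=L(I+L)^{-1}$ satisfies
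\[
  I-K=(I+L)^{-1}\succ0 .
\]

\subsection{Learning the kernel}
Fix arbitrary observed subsets $Y_1,\ldots,Y_n$. Let $U_i$ consist of the columns of the identity matrix indexed by $Y_i$, so that $L_{Y_i}=U_i^*LU_i$. The log-likelihood, divided by $n$, is
\begin{equation}
  \label{eq:phi}
  \phi(L):=\frac1n\sum_{i=1}^n\log\det(L_{Y_i})-\log\det(I+L).
\end{equation}

\section{The Picard iteration}
Starting from $L_0\succ0$, the iteration of \citet{ms} produces $L_1,L_2,\ldots$ by repeating the update
\begin{equation}
  \label{eq:picard}
  L':=L+L\Delta L,\qquad
  \Delta:=\frac1n\sum_{i=1}^nU_i(L_{Y_i})^{-1}U_i^*-(I+L)^{-1}.
\end{equation}
We measure the update relative to the current kernel. Set
\[
  V_i:=L^{1/2}U_i(L_{Y_i})^{-1/2},\qquad
  P:=\frac1n\sum_{i=1}^nV_iV_i^*,\qquad
  D:=L^{1/2}\Delta L^{1/2}=P-K.
\]
Then $V_i^*V_i=I$, and \eqref{eq:picard} reads
\begin{equation}
  \label{eq:A}
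  L'=L^{1/2}AL^{1/2},\qquad A:=I+D .
\end{equation}
Because $A=(I-K)+P\succ0$, all iterates are positive definite.

\subsection{Ascent analysis}
\begin{theorem}[{\citealp[Thm.~2.2]{ms}}]
  \label{thm:main}
  For any $L_0\succ0$, the iterates of~\eqref{eq:picard} satisfy $\phi(L_{k+1})\ge\phi(L_k)$ for all $k\ge0$. Equality holds only if $L_{k+1}=L_k$.
\end{theorem}

The proof uses two classical matrix forms of $\log x\le x-1$, which we verify first.

\begin{lemma}
  \label{lem:log}
  Let $X,X',A\succ0$ and $V^*V=I$. Then
  \begin{align}
    \log\det X'-\log\det X&\le\tr\bigl[X^{-1}(X'-X)\bigr],\label{eq:upper}\\
    \log\det(V^*AV)&\ge\tr\bigl[VV^*(I-A^{-1})\bigr].\label{eq:lower}
  \end{align}
\end{lemma}
\begin{proof}
  For~\eqref{eq:upper}, sum $\log x\le x-1$ over the eigenvalues of $X^{-1/2}X'X^{-1/2}$.

  Multiplying $V$ on the right by a unitary matrix changes neither side of~\eqref{eq:lower}, so we may take $V^*AV$ diagonal. Each column $v$ of $V$ is a unit vector, so $(v^*Av)(v^*A^{-1}v)\ge1$ by Cauchy--Schwarz. Hence $\log(v^*Av)\ge-\log(v^*A^{-1}v)\ge1-v^*A^{-1}v$. Now sum over the columns.
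\end{proof}

\begin{proof}[\textbf{Proof (Thm.~\ref{thm:main})}]
  Write $L=L_k$ and $L'=L_{k+1}$. By~\eqref{eq:A},
  \[
    \frac{\det(L'_{Y_i})}{\det(L_{Y_i})}=\det(V_i^*AV_i),
    \qquad
    \tr\bigl[(I+L)^{-1}(L'-L)\bigr]=\tr\bigl[K(A-I)\bigr].
  \]
  Applying~\eqref{eq:lower} to each $V_i$, and~\eqref{eq:upper} to $X=I+L$ and $X'=I+L'$, we therefore get
  \begin{equation}
    \label{eq:minor}
    \phi(L')-\phi(L)\ \ge\ \tr\bigl[P(I-A^{-1})-K(A-I)\bigr].
  \end{equation}
  The matrix in brackets factors as $(P-KA)(I-A^{-1})$. Since $A=I+D$ and $D=P-K$, the first factor is $(I-K)D$ and the second is $A^{-1}D$. Thus
  \begin{equation}
    \label{eq:gain}
    \phi(L')-\phi(L)\ \ge\ \tr\bigl[(I-K)\,DA^{-1}D\bigr].
  \end{equation}
  Here $I-K\succ0$ and $DA^{-1}D\succeq0$. So the trace is nonnegative, and it vanishes only if $D=0$, that is, only if $L'=L$.
\end{proof}

This completes the proof of the main theorem. What follows concerns extensions only.

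\subsection{Step-sizes and convergence speed}
\citet{ms} also consider the update $L+aL\Delta L$ with a step-size $a>0$. To keep it positive definite, their Prop.~A.1 imposes $a\le1/(1-\gamma)$, where in our notation\footnote{They write $\lambda_{\min}(LZ)$ for $\lambda_{\min}(P)$, with $Z=\frac1n\sum_iU_i(L_{Y_i})^{-1}U_i^*$. The matrices $LZ$ and $P=L^{1/2}ZL^{1/2}$ are similar.}
\begin{equation}
  \label{eq:gamma}
  \gamma:=\max\{\lambda_{\min}(P),\ 1/\lambda_{\max}(I+L)\}.
\end{equation}
They conjecture that every feasible $a\ge1$ gives ascent. The factorization behind~\eqref{eq:gain} works for any step-size, and Prop.~\ref{prop:step} uses it to prove ascent throughout the range $0<a\le1/(1-\gamma)$.

If ``feasible'' means only that the new kernel is positive definite, then the conjecture is false, as \citet[Thm.~A.10]{sra} shows by an example with $a=5$. Although feasibility is described there by the bound $1/(1-\gamma)$, the example lies outside that range and so does not conflict with Prop.~\ref{prop:step}. Indeed, it has $N=2$ and observations $\{1\},\{2\},\{1,2\}$, whence $\tr P=\frac1n\sum_i|Y_i|=\frac43$ and $\lambda_{\min}(P)\le\frac23$. Its kernel has a diagonal entry larger than $6$, whence $1/\lambda_{\max}(I+L)<\frac17$. Therefore $1/(1-\gamma)\le3$.

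For $a=1$, Prop.~\ref{prop:step} also shows that each step gains at least $\frac12\|D\|_F^2$. Let $D_k$ be the matrix $D$ at the iterate $L_k$. Summing the gains and using $\phi\le0$, we obtain a rate for this scaled gradient:
\[
  \min_{0\le k<T}\|D_k\|_F^2\ \le\ \frac{2\,|\phi(L_0)|}{T}.
\]

\section{Conclusions and future work}
We derived the monotonicity of the Picard iteration from two scalar inequalities and one factorization. The same calculation quantifies the gain per step and covers the step-sizes allowed by the bound of Mariet and Sra.

Like the original theorem, these results do not assert that the kernels $L_k$ converge, or that the limiting likelihood is globally optimal. It would also be useful to have an easily computed guarantee of ascent for step-sizes beyond $1/(1-\gamma)$.

\appendix
\section{Ascent up to the bound on $a$}
\begin{prop}
  \label{prop:step}
  Let $L\succ0$, $a>0$ and $L'=L+aL\Delta L$, and let $\gamma$ be given by~\eqref{eq:gamma}.
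  \begin{enumerate}
    \item[(i)] If $a(1-\gamma)<1$, then $L'\succ0$ and $\phi(L')\ge\phi(L)$, with equality only if $L'=L$.
    \item[(ii)] If $a(1-\gamma)=1$, then $L'\succeq0$ and $\phi(L')\ge\phi(L)$.
    \item[(iii)] If $a=1$, then $\phi(L')-\phi(L)\ge\frac12\|D\|_F^2$.
  \end{enumerate}
\end{prop}
\begin{proof}
  (i) Put $Q:=I-P$, so that $1-\gamma=\min\{\lambda_{\max}(Q),\lambda_{\max}(K)\}$. By hypothesis, at least one of $I-aK$ and $I-aQ$ is positive definite. Consequently $L'=L^{1/2}AL^{1/2}$ with
  \[
    A:=I+aD=(I-aK)+aP=(I-aQ)+a(I-K)\succ0 .
  \]
  The derivation of~\eqref{eq:minor} is valid for any $A\succ0$. The two factors are now $P-KA=(I-aK)D$ and $I-A^{-1}=aA^{-1}D$, so
  \begin{equation}
    \label{eq:gainK}
    \phi(L')-\phi(L)\ \ge\ a\tr\bigl[(I-aK)\,DA^{-1}D\bigr].
  \end{equation}

  A second bound comes from taking complements. Complete each $V_i$ to a unitary matrix $[V_i\ \,W_i]$, so that $\frac1n\sum_iW_iW_i^*=Q$. Jacobi's identity \citep[\S0.8.4]{hj} states that $\det(M_J)=\det(M)\det((M^{-1})_{J^c})$ for every invertible matrix $M$ and index set $J$. Applied to $A$ in the basis $[V_i\ \,W_i]$, it gives the first of the equalities
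  \[
    \det(V_i^*AV_i)=\det(A)\det(W_i^*A^{-1}W_i),
    \qquad
    \frac{\det(I+L')}{\det(I+L)}=\det(A)\,\frac{\det(I+(L')^{-1})}{\det(I+L^{-1})};
  \]
  the second follows from $\det L'=\det A\det L$. The factors $\det A$ cancel in $\phi(L')-\phi(L)$. Apply~\eqref{eq:lower} to $A^{-1}$ and each $W_i$, and~\eqref{eq:upper} to $X=I+L^{-1}$ and $X'=I+(L')^{-1}$. For this pair, $\tr[X^{-1}(X'-X)]=\tr[(I-K)(A^{-1}-I)]$, and so
  \[
    \phi(L')-\phi(L)\ \ge\ \tr\bigl[(I-K)(I-A^{-1})-Q(A-I)\bigr].
  \]
  This is~\eqref{eq:minor} with $(P,K)$ replaced by $(I-K,Q)$, a pair whose difference is again $D$. The same factorization yields
  \begin{equation}
    \label{eq:gainQ}
    \phi(L')-\phi(L)\ \ge\ a\tr\bigl[(I-aQ)\,DA^{-1}D\bigr].
  \end{equation}
  If $D\ne0$, at least one of the right-hand sides of~\eqref{eq:gainK} and~\eqref{eq:gainQ} is positive. If $D=0$, then $L'=L$.

  (ii) The likelihood $e^{n\phi}$ is continuous on the closed cone of positive semidefinite matrices. The claim follows from (i) by letting the step-size increase to $a$.

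  (iii) Since $\gamma>0$, both~\eqref{eq:gainK} and~\eqref{eq:gainQ} hold for $a=1$. In this case $(I-K)+(I-Q)=A$, which commutes with $D$. The average of the two bounds is therefore $\frac12\tr[ADA^{-1}D]=\frac12\|D\|_F^2$.
\end{proof}

\end{document}
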